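# The drift margin of least-square based source localization under input saturation

Claude

*Autonomous unpublished manuscript*

*Abstract*— In this paper we determine how fast a target may move before the distance-based least-square scheme of Nguyen and Xie loses it. We keep their gain conditions and assume a periodic, positively spanning excitation whose amplitude $f(d)$ at distance $d$ is nondecreasing, with $f(d)/d$ nonincreasing. If the dimension is at least two and the covariance is reset to a multiple of the identity, the target speed tolerated from all initial states of size $D\ge1$ has exact order $\sqrt{f(D)/D}$. With the bounded amplitude of the original design, an arbitrarily slow target that starts far enough away can therefore escape to infinity. For a general reset matrix, speeds of order $f(D)/D$ are tolerated. In the plane, every non-scalar reset matrix admits an excitation for which this smaller order is exact. For a speed $w$ within these guarantees, the distance at step $k$ is eventually $O(k^{-1/2}+w^{1/3})$, and neither exponent can be improved.

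## I. INTRODUCTION

An agent that measures only its distance to a target must move in all directions to locate it, and in one direction to reach it. Adaptive schemes meet both needs by adding an excitation to a command that points at the current estimate. They are usually designed for a static target and expected to cope with a slow one. In this paper we ask how slow the target has to be when the input is saturated.

Robustness to drift has been established in continuous time when the excitation persists, for localization in [1] and for circumnavigation in [2]. Fidan *et al.* [3] made the agent converge to the target itself by letting the excitation fade with the distance. Nguyen and Xie [4] brought this design to discrete time, with a saturated input and a least-square estimator with covariance resetting. For a static target they proved boundedness and left convergence open. They also observed in simulation that a moving target stays within a bounded distance. Convergence without a rate was then proved for a constant-gain estimator in [5]; see also [6]. Drift is again only simulated in [5]. We know of no drift margin or convergence rate for these saturated schemes.

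Two other lines of work are related. Bopardikar *et al.* [7] capture a planar evader of less than half the pursuer's speed by a geometric strategy, which measures the distance both before and after each move of the evader. In adaptive control, it is well known that nominal stability need not be robust [8], and that persistent excitation need not give exponential stability in the large [9]. Neither line gives a margin for the loop of [4].

Under the assumptions of Section II, we obtain the following results.

- For a scalar reset matrix in dimension $n\ge2$, the drift margin has order $\sqrt{f(D)/D}$ for every admissible tuning (Corollary 1). It is of order $D^{-1/2}$ for the amplitude used in [4], so the boundedness observed there does not extend to all initial distances. It is bounded away from zero exactly when $f$ grows linearly, as in the experiments of [5].
- For any reset matrix, the margin is at least of order $f(D)/D$ (Theorem 1). In the plane, an arbitrarily small anisotropy makes this order exact for a suitable excitation (Theorem 5).
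- Within the guaranteed speeds, the distance is eventually $O(k^{-1/2}+w^{1/3})$, with optimal exponents (Theorems 1–3). The case $w=0$ answers the convergence question of [4] under these assumptions.
- With bounded amplitude and a reset threshold below the initial covariance, even a distant target of arbitrarily small constant velocity escapes from a suitable initial estimate (Theorem 6).

Section II describes the system. Section III proves the guarantees, and Section IV constructs the examples that limit them. Section V lists what remains open.

## II. CLOSED-LOOP SYSTEM

### A. Dynamics model of the agent and the target

The agent $p_k\in\mathbb R^n$ and the target $q_k\in\mathbb R^n$ satisfy
$$p_{k+1}=p_k+\tau\,\eta(u_k,v_M),\qquad \|q_{k+1}-q_k\|\le w, \tag{1}$$
where $\eta(\cdot,v_M)$ is the projection onto the ball of radius $v_M$. All speeds are expressed per step. The agent knows $p_k$ and measures $d_k=\|p_k-q_k\|$ exactly.

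### B. Estimator

Let $\phi_k=p_k-p_{k-1}$. Given $\Gamma_0>0$ and $\gamma_2>0$, the estimator of [4] is
$$\varepsilon_k=\tfrac12\left(\|p_k\|^2-\|p_{k-1}\|^2-d_k^2+d_{k-1}^2\right)-\phi_k^\top\hat q_{k-1}, \tag{2}$$
$$\Gamma_k'=(\Gamma_{k-1}^{-1}+\phi_k\phi_k^\top)^{-1},\qquad \Gamma_k=\begin{cases}\Gamma_0,&\lambda_{\min}(\Gamma_k')<\gamma_2,\\ \Gamma_k',&\text{otherwise},\end{cases} \tag{3}$$
$$\hat q_k=\hat q_{k-1}+\Gamma_k\phi_k\varepsilon_k. \tag{4}$$

We call $k$ a *reset time* if $k=0$ or the first case of (3) applies. We also allow $\gamma_2>\lambda_{\min}(\Gamma_0)$. Then $\Gamma_k\equiv\Gamma_0$, which is the constant-gain estimator of [5].

Put $\gamma_1=\lambda_{\max}(\Gamma_0)$ and $\gamma_0=\min\{\gamma_2,\lambda_{\min}(\Gamma_0)\}$, so that $\gamma_0I\le\Gamma_k\le\Gamma_0$. A step without a reset adds $\|\phi_k\|^2$ to $\operatorname{tr}\Gamma_k^{-1}$, which never exceeds $n/\gamma_0$. We call $\Gamma_0$ *scalar* if $\Gamma_0=\gamma_1I$.

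### C. Non-saturated control law

The command is
$$u_k=-\beta(p_k-\hat q_k)+f(d_k)\sigma_k. \tag{5}$$

**Definition II.1.** The amplitude satisfies $f(0)=0$ and $0<f(d)\le d$ for $d>0$. It is nondecreasing, and $f(d)/d$ is nonincreasing.

Thus $f$ is continuous and $f(d)\le f(td)\le tf(d)$ for $t\ge1$. The definition covers $f(d)=(1-e^{-\lambda d})/\lambda$ from [4] and $f(d)=d$ from [5].

**Definition II.2.** The sequence $\sigma_k$ has period $N$, satisfies $\|\sigma_k\|\le\sigma_M$, and has the origin in the interior of its convex hull.

Every spanning sequence of zero mean qualifies. Linear spanning alone, as assumed in [4], cannot give convergence: if $n=1$, $\sigma_k$ is constant and the target is static, every state with $u_k=0$ is an equilibrium. By compactness there is $\sigma_m>0$ such that, for every unit vector $a$ and over any $N$ consecutive indices,
$$\max_j a^\top\sigma_j\ge\sigma_m,\qquad \max_j|a^\top(\sigma_{j+1}-\sigma_j)|\ge\sigma_m/N. \tag{6}$$

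Write $h=\tau v_M$ and $b=\tau\beta$. Throughout, we assume Definitions II.1 and II.2 and the gain conditions used in the proofs of [4], [5]:
$$\gamma_1h^2<2,\qquad 0<b<1,\qquad \sigma_M<\beta. \tag{7}$$
The parameters simulated in [4] meet all these assumptions, with $\Gamma_0=I$. The letters $c,C$ denote positive constants that may change from line to line. They depend on $n$ and the tuning, including $f$ and $\sigma$, but not on $D$, $w$ or $k$.

**Definition II.3.** For $D\ge1$, an initial state has *size $D$* if $d_0\le D$ and $\|\hat q_0-p_0\|\le D$. The *drift margin* $w^*(D)$ is the supremum of those $w$ for which $d_k$ is bounded, for every initial state of size $D$ and every target satisfying (1).

We will work with
$$\tilde q_k=\hat q_k-q_k,\qquad x_k=\hat q_k-p_k,\qquad g_k=f(d_k)\sigma_k/\beta,\qquad y_k=x_k+g_k.$$
Note that $\|g_k\|\le f(d_k)\le d_k$. Equations (1)–(5) give
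$$\phi_{k+1}=\mu_ky_k,\qquad \mu_k=\min\{b,\ h/\|y_k\|\}, \tag{8}$$
$$y_{k+1}=y_k-\phi_{k+1}+\Gamma_{k+1}\phi_{k+1}\varepsilon_{k+1}+g_{k+1}-g_k, \tag{9}$$
$$\tfrac12(d_{k+1}^2-d_k^2)=-\phi_{k+1}^\top x_k+\tfrac12\|\phi_{k+1}\|^2-\varepsilon_{k+1}. \tag{10}$$

## III. STABILITY

Define
$$H(d)=\begin{cases}\sqrt{d\,f(d)},&\Gamma_0\text{ scalar},\\ f(d),&\text{otherwise}.\end{cases}$$
In both cases $H$ is nondecreasing, $H(d)/d$ is nonincreasing, and $f(d)\le H(d)\le\sqrt{df(d)}\le d$. Put $\varrho_k=\sqrt{1+d_k^2}$ and $H_k=H(\varrho_k)\ge f(1)$.

### A. Stability of estimator states

We first add drift to the Lyapunov computation of [4]. Let
$$V_k=\tilde q_k^\top\Gamma_k^{-1}\tilde q_k,\qquad e_{k+1}=\phi_{k+1}^\top\tilde q_k.$$

**Lemma 1.** *If $w\le1$, then*
$$V_{k+1}-V_k\le-c(\varepsilon_{k+1}^2+e_{k+1}^2)+C(w^2\varrho_k^2+w\|\tilde q_k\|). \tag{11}$$

*Proof.* We omit the index $k+1$ on $\phi,\varepsilon,e$. By (10),
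$$\nu\triangleq\varepsilon+e=\tfrac12\left(\|q_k-p_{k+1}\|^2-d_{k+1}^2\right),\qquad |\nu|\le Cw\varrho_k.$$
Let $m=\phi^\top\Gamma_{k+1}\phi$ and
$$V'=(\hat q_{k+1}-q_k)^\top\Gamma_{k+1}^{-1}(\hat q_{k+1}-q_k)=\tilde q_k^\top\Gamma_{k+1}^{-1}\tilde q_k+2e\varepsilon+m\varepsilon^2.$$
Without a reset, $V'=V_k+\nu^2-(1-m)\varepsilon^2$, and $m=\phi^\top\Gamma_k\phi/(1+\phi^\top\Gamma_k\phi)\le2/3$. With a reset, $V'\le V_k+2\nu\varepsilon-(2-\gamma_1h^2)\varepsilon^2$. Since $e^2\le2\nu^2+2\varepsilon^2$, both cases yield
$$V'\le V_k-c(\varepsilon^2+e^2)+C\nu^2.$$
Finally, $\sqrt{V_{k+1}}\le\sqrt{V'}+Cw$ and $\sqrt{V'}\le C(\|\tilde q_k\|+|\nu|)$, which give (11). ∎

The next lemma says that, when the state is large, either the estimator soon receives a strong signal or the agent is far from its estimate.

**Lemma 2.** *There is an integer $K$ with the following property. For each $\Lambda>0$ there are $c_0,R>0$ such that, if $w\le1$ and $d_k+\|\tilde q_k\|\ge R$, then some $j\in[k,k+K)$ satisfies*
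$$\varepsilon_{j+1}^2+e_{j+1}^2>c_0^2H_k^2\qquad\text{or}\qquad \|x_j\|>\Lambda+c_0H_k. \tag{12}$$

*Proof.* The value of $K$ is specified below and does not depend on $\Lambda$. If the claim fails for some $\Lambda$, there is a sequence of trajectories and windows violating (12) with $c_0\to0$ and $R\to\infty$. Asymptotic notation refers to this sequence.

Write $H=H_k$, $F=f(d_k)$, $\rho=\|\tilde q_k\|$ and $a=\tilde q_k/\rho$. From $|\rho-d_k|\le\|x_k\|\le\Lambda+c_0\varrho_k$ we get $d_k\to\infty$ and $\rho/d_k\to1$. Hence $f(1)\le F\le H$ and $H^2=O(F\rho)$. Within the window $d_j-d_k=O(1)$, and
$$g_j=F\sigma_j/\beta+o(F),\qquad 1/\mu_j=O(H),\qquad \tilde q_j-\tilde q_k=o(H)+O(1).$$
Consequently $\rho\,a^\top\phi_{j+1}=o(H)+O(1)$. Since $H/\rho=O(F/H)$ and $H/(F\rho)\to0$, it follows that
$$a^\top\phi_{j+1}=o(F/H),\qquad a^\top y_j=o(F). \tag{13}$$
For $k\le j\le k+K-2$, equation (9) reads
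$$\frac F\beta(\sigma_{j+1}-\sigma_j)=y_{j+1}-y_j+\phi_{j+1}-\Gamma_{j+1}\phi_{j+1}\varepsilon_{j+1}+o(F). \tag{14}$$
By (6), (13) and (14), we obtain a contradiction once we show, for $N$ consecutive such $j$, that
$$a^\top\Gamma_{j+1}\phi_{j+1}\varepsilon_{j+1}=o(F). \tag{15}$$

If $\Gamma_0$ is not scalar, then $\varepsilon_{j+1}=o(H)=o(F)$. Thus (15) holds and $K=N+1$ suffices.

Now let $\Gamma_0$ be scalar. We first show that a reset occurs early in the window. Suppose that none of $i+1,\dots,i+N+1$ is a reset time and that $\|y_j\|\le\delta\le1$ for $i\le j\le i+N$. Multiply (14) by $a^\top\Gamma_{j+1}^{-1}$. The innovation term becomes $a^\top\phi_{j+1}\varepsilon_{j+1}=o(F)$. Since $\|\Gamma_{j+1}^{-1}-\Gamma_i^{-1}\|\le N\delta^2$, we find
$$|(\Gamma_i^{-1}a)^\top(\sigma_{j+1}-\sigma_j)|\le C\delta+o(1),\qquad i\le j<i+N.$$
As $\|\Gamma_i^{-1}a\|\ge1/\gamma_1$, this contradicts (6) for a small $\delta$ that depends only on the tuning.

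Thus every block of $N+1$ steps without a reset adds at least $\min\{b\delta,h\}^2$ to $\operatorname{tr}\Gamma^{-1}$. There is therefore a reset time $r\in(k,k+K_0]$, where $K_0$ depends only on $n$ and the tuning. Take $K=K_0+N+1$.

For $j\ge r$ we have $\Gamma_{j+1}^{-1}=\gamma_1^{-1}I+S$, where $S$ is a sum of matrices $\phi_i\phi_i^\top$ from the window. Hence $\Gamma_{j+1}=\gamma_1(I-S\Gamma_{j+1})$, and (13) gives $a^\top\Gamma_{j+1}\phi_{j+1}=o(F/H)$. Since $\varepsilon_{j+1}=o(H)$, this proves (15). ∎

### B. Stability of relative position states

Under drift, the estimator cannot be analyzed before the position, because the disturbance in (11) grows with the distance. We use one Lyapunov function for both.

**Theorem 1.** *There are $c,C>0$ such that the following holds. If the initial state has size $D\ge1$ and $w\le cH(D)/D$, then for all sufficiently large $k$,*
$$d_k+\|\tilde q_k\|\le C\left(k^{-1/2}+w^{1/3}\right).$$
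*In particular, $w^*(D)\ge cf(D)/D$ for every $\Gamma_0$, and $w^*(D)\ge c\sqrt{f(D)/D}$ for scalar $\Gamma_0$.*

*Proof.*

i. *Decrease over a window.* For a small $\kappa\in(0,1)$, define
$$G(\varrho)=2\int_0^\varrho sH(s)\,ds,\qquad W_k=V_k+\kappa G(\varrho_k).$$
Take $K$ from Lemma 2, and suppose that
$$w\le\kappa^2H_k/\varrho_k. \tag{16}$$
Since $|d_{j+1}-d_j|\le h+1$, the ratios $\varrho_j/\varrho_k$ and $H_j/H_k$ lie between positive constants for $k\le j\le k+K$.

By (8), $\phi_{j+1}^\top y_j\ge h\|y_j\|-h^2/b$. Inserting $x_j=y_j-g_j$ in (10), we obtain
$$d_{j+1}^2-d_j^2\le-2h\|y_j\|+2\phi_{j+1}^\top g_j+2|\varepsilon_{j+1}|+C. \tag{17}$$
As a function of $\varrho^2$, $G$ is convex with derivative $H(\varrho)$. Hence
$$G(\varrho_{j+1})-G(\varrho_j)\le H_{j+1}(d_{j+1}^2-d_j^2). \tag{18}$$
By (16) and $\|\tilde q_j\|\le\|x_j\|+d_j$, the last term of (11) is at most $C\kappa^2(H_k^2+H_k\|x_j\|)$. Combine this with (17), (18), $\|g_j\|\le CH_k$ and Young's inequality. For small $\kappa$ and $k\le j<k+K$,
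$$W_{j+1}-W_j\le-c_1(\varepsilon_{j+1}^2+e_{j+1}^2)-c_1\kappa H_k\|x_j\|+C_1\kappa H_k^2, \tag{19}$$
with $c_1,C_1$ independent of $\kappa$. We claim that $\kappa$ and $R$ can be fixed so that (16) and $d_k+\|\tilde q_k\|\ge R$ imply
$$W_{k+K}\le W_k-c. \tag{20}$$

Put $\Lambda_1=(KC_1+1)/c_1$. If $\|x_j\|>\Lambda_1H_k$ somewhere in the window, summing (19) gives (20). The same holds if $\varepsilon_{j+1}^2+e_{j+1}^2>c_0^2H_k^2$ somewhere in the window, provided $\kappa\le c_0^2/\Lambda_1$. It remains to treat windows in which
$$\|x_j\|\le\Lambda_1H_k,\qquad \varepsilon_{j+1}^2+e_{j+1}^2\le c_0^2H_k^2\qquad\text{for all }j. \tag{21}$$

For small $c_0$ and large $R$, both independent of $\kappa$, such a window must have
$$\|\tilde q_k\|\le\theta d_k,\qquad \theta\triangleq\tfrac14(1-\sigma_M/\beta). \tag{22}$$
Otherwise there is a sequence of windows satisfying (21), with $c_0\to0$, $R\to\infty$ and $\theta d_k<\|\tilde q_k\|\le d_k+\Lambda_1\varrho_k$. Along it $d_k\to\infty$, $H^2=O(F\rho)$ and $x_j=O(H)$, in the notation of Lemma 2. These are the only consequences of the bound on $x_j$ used in that proof, so the same contradiction follows.

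In a window satisfying (21) and (22), we have $\|\tilde q_j-\tilde q_k\|\le C(c_0\varrho_k+1)$. After decreasing $c_0$ and increasing $R$, it follows that $\|\tilde q_j\|\le2\theta d_j$ throughout. The identity
$$p_{j+1}-q_j=(1-\mu_j)(p_j-q_j)+\mu_j(\tilde q_j+g_j)$$
gives, at every step,
$$d_{j+1}\le(1-4\theta\mu_j)d_j+\mu_j\|\tilde q_j\|+w. \tag{23}$$
In the present window $\|y_j\|\le3d_j$, so $\mu_jd_j\ge h/3$ for large $R$. As $w\le\kappa^2$, (23) yields $d_{j+1}\le d_j-c$ for small $\kappa$. By (18), $\kappa G$ then decreases by at least $c\kappa H_k\varrho_k\ge c\kappa H_k^2$ at each step. By (11), $V$ increases by at most $C\kappa^2H_k^2$. Thus (20) holds here too once $\kappa$ is small. We fix such a $\kappa$.

ii. *Ultimate boundedness.* Choose $\bar W$ so that $W_k\ge\bar W$ implies $d_k+\|\tilde q_k\|\ge R$. If $W_k<\bar W$ and (16) holds, (19) gives $W_{k+K}\le\bar W'$ for a constant $\bar W'\ge\bar W$.

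We have $G(t\varrho)\ge t^2G(\varrho)$ for $t\ge1$, and so $\max\{W_0,\bar W'\}\le CG(2D)$. Therefore $W_k\le\max\{W_0,\bar W'\}$ implies $\varrho_k\le C'D$ for a constant $C'\ge1$, and then $H_k/\varrho_k\ge H(D)/(C'D)$.

Assume $w\le\kappa^2H(D)/(C'D)$. By induction, both (16) and $W_k\le\max\{W_0,\bar W'\}$ hold at all multiples of $K$. By (20), eventually $W_k\le\bar W'$ at these times, and (19) covers the times in between. Hence $d_k+\|\tilde q_k\|\le C$ for all $k$ beyond some $k_1$.

iii. *Rate.* This part is a quantitative version of the invariant-set argument in [5]. For $k\ge k_1$, let
$$E^2=w^2+\sum_{j=k}^{k+N-1}(\varepsilon_{j+1}^2+e_{j+1}^2).$$
For $k\le j<k+N$, the relative states are bounded, $\mu_j\ge c$ and $\|\tilde q_j-\tilde q_k\|\le CE$. It follows in turn that
$$|\phi_{j+1}^\top\tilde q_k|\le CE,\qquad |y_j^\top\tilde q_k|\le CE,\qquad |(x_j-x_k)^\top\tilde q_k|\le CE.$$
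Thus $g_j^\top\tilde q_k$ varies by at most $CE$ over the period. By (6), it is nonpositive at one index and at least $f(d_j)\sigma_m\|\tilde q_k\|/\beta$ at some index $j$. Since $f(d)\ge cd$ on bounded sets, this index satisfies $d_j\|\tilde q_k\|\le CE$. Using $\tilde q_j=y_j-g_j+p_j-q_j$, we get
$$\|\tilde q_k\|^2\le\tilde q_j^\top\tilde q_k+CE\le2d_j\|\tilde q_k\|+CE\le CE.$$
Summing (11) over the period and applying Young's inequality gives
$$V_{k+N}-V_k\le-cE^2+C(w^2+wE^{1/2}+wE)\le-c_3V_k^2+C_3w^{4/3}.$$

Put $\bar V=(C_3/c_3)^{1/2}w^{2/3}$ and $U_k=(V_k-\bar V-C_3w^{4/3})_+$. Considering the cases $V_k\le\bar V$ and $V_k>\bar V$ shows that $U_{k+N}\le(U_k-c_3U_k^2)_+$. So $1/U_k$ gains at least $c_3$ per period while $U_k$ is positive, and
$$\|\tilde q_k\|\le C\left((k-k_1+1)^{-1/2}+w^{1/3}\right).$$
Since $\mu_k\ge c$, (23) gives the same bound for $d_k$. The theorem follows for $k\ge2k_1$. ∎

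## IV. EXAMPLES

The trajectories in this section are exact solutions of (1)–(5).

### A. Static target

**Theorem 2.** *If $w=0$, then either $\tilde q_k=0$ for some $k$, or*
$$\limsup_{k\to\infty}k\,d_k^2\ge\frac1{8\gamma_1}.$$
*The first alternative is impossible if $\gamma_1h^2<1$ and $\tilde q_0\ne0$.*

*Proof.* Here $\tilde q_{k+1}=(I-\Gamma_{k+1}\phi_{k+1}\phi_{k+1}^\top)\tilde q_k$, so
$$\|\tilde q_{k+1}\|\ge(1-\gamma_1\|\phi_{k+1}\|^2)\|\tilde q_k\|.$$
This proves the last statement. Suppose that $\tilde q_k$ never vanishes and that $kd_k^2\le\theta<1/(8\gamma_1)$ for large $k$. Then $\|\phi_{k+1}\|\le d_k+d_{k+1}\le2\sqrt{\theta/k}$. Hence $\|\tilde q_k\|$ is at least a positive multiple of $k^{-4\gamma_1\theta}$, where $4\gamma_1\theta<1/2$. But the input is eventually unsaturated, so $\|\tilde q_k\|\le\|\phi_{k+1}\|/b+2d_k=O(k^{-1/2})$, a contradiction. ∎

### B. Moving target

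We begin with the accuracy of tracking.

**Theorem 3.** *If the target has a constant velocity of sufficiently small norm $w>0$, then from every initial state*
$$\limsup_{k\to\infty}d_k\ge\tfrac14(bw/\gamma_1)^{1/3}.$$

*Proof.* Call the right-hand side $\theta$, and take $w$ so small that $w\le\theta<h/3$. Suppose that $d_k\le\theta$ for large $k$. Then $\|\phi_{k+1}\|\le3\theta$, the input is unsaturated, and $\|x_k\|\le4\theta/b$. By (10), $|\varepsilon_{k+1}|\le17\theta^2/b$. Hence
$$\|\hat q_{k+1}-\hat q_k\|\le51\gamma_1\theta^3/b=51w/64.$$
So $\|\tilde q_k\|\to\infty$, which contradicts $\|\tilde q_k\|\le\|x_k\|+d_k$. ∎

In the main example, the target recedes at a right angle to the agent's motion. After each step the estimator places the target far behind the agent, so the agent turns back. The resulting command is so large that saturation removes most of the excitation. The difficulty is to preserve the right angle forever, through all the resets.

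**Theorem 4.** *Let $n\ge2$, $\Gamma_0=\gamma_1I$ and $\hat q_0=p_0$. For every $D\ge1$ there is a target with $d_0=D$ and speed at most $C\sqrt{f(D)/D}$ such that $d_k\to\infty$.*

*Proof.* We may assume that $f(D)/D$ is smaller than any fixed constant, since otherwise a target moving along a line at speed $2h$ will do. We may also assume $\sigma_0\ne0$: the agent does not move before the first nonzero $\sigma_k$, and the target can wait. Fix a unit vector $a\perp\sigma_0$.

The quantities $\phi_{k+1}$ and $\Gamma_{k+1}$ are determined before $d_{k+1}$ is read. By (10), we can therefore prescribe $\varepsilon_{k+1}$ through the choice of $d_{k+1}$. We construct the measurements first and the target last.

i. *Cycles.* We write
$$y_k=A_k\omega_k,\qquad \phi_{k+1}=\ell_k\omega_k,\qquad T_k=\sum_{j<k}\ell_j,$$
where $\|\omega_k\|=1$, the scalars $A_k,\ell_k$ are signed, and $A_0>0$. Also write
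$$\Gamma_{k+1}\omega_k=t_k(\omega_k+\psi_k),\qquad \psi_k\perp\omega_k,\qquad t_k\in[\gamma_0,\gamma_1].$$

Time is divided into cycles. A cycle starts at a reset time $k_0$ and ends at the first reset time $k_1\ge k_0+K$. For this cycle put
$$L=\sqrt{d_{k_0}f(d_{k_0})},\qquad \vartheta=\sqrt{f(d_{k_0})/d_{k_0}}.$$
Constants $c_*$, $K\ge N+3$ and $\kappa\in(0,1)$, unrelated to those of Section III, will be chosen in this order. Then $\vartheta$ is assumed small. The constants in $O(\cdot)$ may depend on $K$ and $\kappa$, but not on $D$ or the cycle.

At the start of each cycle we maintain
$$d_{k_0}\ge D,\qquad f(1)\|\sigma_0\|/\beta\le|A_{k_0}|\le2L,\qquad T_{k_0+1}\in(-h,h], \tag{24}$$
$$|a^\top\omega_{k_0}|\le(C_2+1)\vartheta, \tag{25}$$
where $C_2$ is fixed in part ii. Both hold at $k_0=0$. Note that $L=\vartheta d_{k_0}$ and $\vartheta L=f(d_{k_0})\ge f(1)$.

At step $k$ we select $z_{k+1}\in\{\pm1,\pm\kappa\}$, with $z_0=1$ by convention, and prescribe
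$$\varepsilon_{k+1}=\frac{z_{k+1}L-A_k+\ell_k}{\ell_kt_k}. \tag{26}$$
Then (9) becomes
$$y_{k+1}=z_{k+1}L\,\omega_k+(z_{k+1}L-A_k+\ell_k)\psi_k+g_{k+1}-g_k. \tag{27}$$
We give $A_{k+1}$ the sign of $z_{k+1}$.

ii. *Motion of the direction.* Let $r\ge k_0$ be the last reset time not exceeding $k+1$. Then
$$\Gamma_{k+1}^{-1}=\gamma_1^{-1}I+\sum_{j=r}^k\ell_j^2\omega_j\omega_j^\top.$$
Suppose that this sum has a bounded number of terms and that $\omega_j-\omega_k=O(\vartheta)$ in each. The matrix is then within $O(\vartheta)$ of one having $\omega_k$ as an eigenvector, so $\psi_k=O(\vartheta)$. Projecting $\Gamma_{k+1}^{-1}(\omega_k+\psi_k)=\omega_k/t_k$ onto $\omega_k^\perp$ gives
$$\psi_k=\gamma_1\sum_{j=r}^k\ell_j^2(\omega_k-\omega_j)+O(\vartheta^2). \tag{28}$$
Also $\psi_{k_0}=0$.

Let $M=\lceil n/(\gamma_0h^2)\rceil$. Induction over at most $K+M$ steps, using (24), (26), (10) and (27), shows that for any choice of the $z_k$,
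$$\begin{aligned}\varepsilon_{k+1}&=O(L),& d_{k+1}-d_k&=O(\vartheta),\\ A_{k+1}&=z_{k+1}L+O(\vartheta L),\qquad& \omega_{k+1}-\omega_k&=O(\vartheta).\end{aligned} \tag{29}$$
In particular, the prescribed $d_{k+1}^2$ is positive. Since $L\ge f(1)/\vartheta$ is large, every step after the first is saturated, so $\ell_k=h\operatorname{sgn}z_k$ for $k>k_0$. Any $M$ consecutive saturated steps contain a reset, so the cycle does last at most $K+M$ steps. We fix $C_2$ such that $\|\omega_{k_1}-\omega_{k_0}\|\le C_2\vartheta$. This choice has not used (25).

For $k>k_0$ let $\xi_k=a^\top(\omega_k-\omega_{k-1})/\vartheta$. For $k\ge k_0$ let
$$s_k=\frac{a^\top(\sigma_{k+1}-\sigma_k)}\beta,\qquad \Psi_k=\gamma_1\sum_{j=r}^{k}\ell_j^2\sum_{i=j+1}^k\xi_i,\qquad J_k=s_k-z_k\Psi_k.$$
By (25) and (29), $a^\top\omega_k=O(\vartheta)$ and $g_{k+1}-g_k=\vartheta L[(\sigma_{k+1}-\sigma_k)/\beta+O(\vartheta)]$. Normalizing (27) and using (28), we obtain
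$$\begin{aligned}\xi_{k+1}&=\Big(1-\frac{z_k}{z_{k+1}}\Big)\Psi_k+\frac{s_k}{z_{k+1}}+O(\vartheta)\\ &=\Psi_k+\frac{J_k}{z_{k+1}}+O(\vartheta).\end{aligned} \tag{30}$$

iii. *Choice of the $z_k$.* The default is $z_{k+1}=-1$ if $T_{k+1}>0$, and $z_{k+1}=1$ otherwise. We depart from it once per cycle, at the first $k_*\ge k_0$ with $|J_{k_*}|\ge c_*$. There we take $z_{k_*+1}=\pm\kappa$, with a sign for which
$$(J_{k_*}/z_{k_*+1})\,a^\top\omega_{k_0}\le0.$$

We have $k_*<k_0+N$ if $c_*$ is small. Otherwise, $\Psi_{k_0}=0$ and the second form of (30) give $|\Psi_k|\le Cc_*+O(\vartheta)$ for $N$ consecutive steps, with $C$ depending only on $N$. Then $|s_k|\le(C+1)c_*+O(\vartheta)$ over a whole period, contrary to (6).

The default rule keeps $T$ in $(-h,h]$, and alternates in sign while $T$ is there. The departure leaves $T$ in $(-2h,2h]$, and one default step returns it to $(-h,h]$. Hence $|T_k|\le2h$ always, and $z_{k+1}=-z_k=\pm1$ except possibly at $k\in\{k_0,k_*,k_*+1,k_*+2\}$.

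iv. *The distance grows.* By (10),
$$\tfrac12(d_{k+1}^2-d_k^2)=-\ell_kA_k-\varepsilon_{k+1}+O(\vartheta L).$$
At the four exceptional steps, this is at least $-C_0L$, with $C_0$ independent of $K$ and $\kappa$. At all other steps, (26) gives
$$\tfrac12(d_{k+1}^2-d_k^2)=hL\Big(\frac2{t_kh^2}-1\Big)+O(\vartheta L). \tag{31}$$
The bracket is at least $2/(\gamma_1h^2)-1>0$. We can therefore fix $K$ so that $d_{k_1}^2\ge d_{k_0}^2+L$. Together with part iii and (29), this restores (24). It also shows that the next cycle has parameter $\vartheta'$ with $(1-O(\vartheta))\vartheta\le\vartheta'\le\vartheta$.

v. *The right angle is preserved.* Read (30) as a linear recursion for $\xi$, in its second form at $k_*$ and its first form elsewhere. All coefficients are nonnegative and bounded independently of $\kappa$, because $0\le1-z_k/z_{k+1}\le2$ for $k\ne k_*$. Apart from the impulse $J_{k_*}/z_{k_*+1}$, all inputs have absolute value at most $3$. By superposition,
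$$\frac{a^\top(\omega_{k_1}-\omega_{k_0})}\vartheta=Q\,\frac{J_{k_*}}{z_{k_*+1}}+Z,\qquad Q\ge1,\quad |Z|\le C_K,$$
where $C_K$ does not depend on $\kappa$.

Choose $\kappa\le c_*/(C_K+1)$. The change in $a^\top\omega$ then has magnitude between $\vartheta$ and $C_2\vartheta$, and its product with $a^\top\omega_{k_0}$ is nonpositive. Thus
$$|a^\top\omega_{k_1}|\le C_2\vartheta\le(C_2+1)\vartheta',$$
which restores (25). The construction continues forever, and $d_k\to\infty$.

vi. *The target.* Define
$$q_k=p_k+d_k\,\frac{d_ka-T_k\omega_k}{\|d_ka-T_k\omega_k\|}.$$
This target produces exactly the prescribed measurements. We have $|T_k|\le2h$, $a^\top\omega_k=O(\vartheta)$ and $1/d_k=O(\vartheta^2)$. The denominator is therefore $d_k+O(\vartheta)$, and
$$q_k=p_k-T_k\omega_k+d_ka+O(\vartheta).$$
By (29),
$$q_{k+1}-q_k=-T_{k+1}(\omega_{k+1}-\omega_k)+(d_{k+1}-d_k)a+O(\vartheta)=O(\vartheta).$$
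Finally, $\vartheta\le\sqrt{f(D)/D}$ in every cycle. ∎

Theorems 1 and 4 together determine the order of the margin.

**Corollary 1.** *If $n\ge2$ and $\Gamma_0$ is scalar, then for all $D\ge1$,*
$$c\sqrt{f(D)/D}\le w^*(D)\le C\sqrt{f(D)/D}.$$
*In particular, $w^*(D)=\Theta(D^{-1/2})$ for bounded $f$, and $\inf_Dw^*(D)>0$ if and only if $\inf_{d>0}f(d)/d>0$.*

**Remark 1.** The condition $\gamma_1h^2<2$, which stabilizes the estimator in [4], is also what makes (31) positive. Since the loop is deterministic, the escaping path can be fixed in advance, and the target need not observe the agent.

The next example shows that the square root in Theorem 1 requires a scalar reset matrix.

**Theorem 5.** *Let $n=2$ and let $\Gamma_0$ be non-scalar. For any admissible $\tau,v_M,\beta,\gamma_2$ and $f$, there is an excitation of period four, satisfying Definition II.2 and (7), for which $w^*(D)=\Theta(f(D)/D)$.*

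*Proof.* The lower bound is in Theorem 1. Since $w^*\le h$, we may assume that $f(D)/D$ is small, and hence that $D$ is large.

Take orthonormal $v,a$, with $v$ close to an eigenvector of $\Gamma_0$ but not itself an eigenvector. With the proper sign of $a$, the number $\chi=v^\top\Gamma_0v/a^\top\Gamma_0v$ is positive and as large as we wish. Let
$$\sigma_k=\tfrac\beta2\left((-1)^{k+1}a+(-1)^{\lfloor k/2\rfloor}v\right).$$
These are the vertices of a square centered at the origin, and $\sigma_M=\beta/\sqrt2$. We seek a solution with $d_0=D$, increasing $d_k$, and
$$p_k=\tfrac h2(1-(-1)^k)v,\qquad \hat q_k=\tfrac12(-1)^kf(d_k)(\chi v+a).$$

The $a$-components of $\hat q_k$ and $g_k$ cancel, so $y_k$ is parallel to $v$. For large $\chi$,
$$(-1)^kv^\top y_k\ge\tfrac12f(1)(\chi-1)-h\ge h/b.$$
Thus (8) gives $\phi_{k+1}=(-1)^khv$, as required.

These steps determine $\Gamma_k$. By the Sherman–Morrison formula, $\Gamma_{k+1}v$ remains parallel to $\Gamma_0v$. Hence $\Gamma_{k+1}v=t_k(v+a/\chi)$ with $t_k\in[\gamma_0,\gamma_1]$. Equation (4) therefore holds exactly when
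$$\varepsilon_{k+1}=-\chi\,\frac{f(d_k)+f(d_{k+1})}{2ht_k}.$$
By (10), this is equivalent to
$$d_{k+1}^2-d_k^2=\chi\left[\frac{f(d_k)+f(d_{k+1})}{ht_k}-hf(d_k)\right]+(-1)^kh^2. \tag{32}$$

For $d_{k+1}\ge d_k\ge1$ and $\chi$ fixed large enough, (7) places the right-hand side between $1$ and $Cf(d_{k+1})\le Cd_{k+1}$. By continuity, (32) has a solution $d_{k+1}>d_k$. It satisfies
$$d_{k+1}^2\ge d_k^2+1,\qquad d_{k+1}-d_k\le Cf(d_{k+1})/d_{k+1}\le Cf(D)/D.$$
The target $q_k=\frac h2v+\sqrt{d_k^2-h^2/4}\;a$ produces these distances and has speed $O(f(D)/D)$. Finally, $\|\hat q_0-p_0\|\le\chi f(D)\le D$. ∎

If the initial estimate may be chosen, the target does not have to maneuver at all.

**Theorem 6.** *There are $c,C>0$ such that the following holds. Let $\|a\|=1$, $0<w\le\min\{1,h\}$ and $D\ge1$. Assume one of the following:*

i. *the gain is constant ($\gamma_2>\lambda_{\min}(\Gamma_0)$) and $f(D)/D\le cw^2$;*

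ii. *$\gamma_2<\lambda_{\min}(\Gamma_0)$, $f$ is bounded, and $D\ge Cw^{-3}$.*

*Then, for the target $q_k=p_0+(D+wk)a$, some initial estimate with $\|\hat q_0-p_0\|\le D$ gives $d_k\ge\frac34(D+wk)$ for all $k$.*

*Proof.* We solve (9) backward, as in the Lyapunov–Perron method. Take $p_0=0$ and put
$$D_k=D+wk,\qquad F_k=f(D_k),\qquad \theta_k=\frac{C_0F_k}{wD_k},\qquad C_0=\frac{4(6+1/f(1))}{b\gamma_0}.$$
In both cases, the choice of $c$ or $C$ makes $F_k/(w^2D_k)$ uniformly as small as we wish. In particular $\theta_k\le w/4$, and $wD_k$ is large. In case ii we also have $\sum_k\theta_k^2=O(1/(w^3D))$, so we may assume
$$\sum_k\theta_k^2\le1/\gamma_2-1/\lambda_{\min}(\Gamma_0). \tag{33}$$

Let $\mathcal Y$ be the set of sequences with $\|y_k\|\le\theta_k$. It is convex and compact in the product topology. Given $y\in\mathcal Y$, set $\phi_{k+1}=by_k$, which agrees with (8). This defines $p_k$, $d_k$, $g_k$ and $x_k=y_k-g_k$. Define $\varepsilon_{k+1}$ by (10) and $\Gamma_k$ by (3). In case i every step is a reset, and in case ii (33) excludes resets at positive times. Each of these quantities therefore depends continuously on finitely many coordinates of $y$.

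Since $\|p_k\|\le D_k/4$, we have $\frac34D_k\le d_k\le\frac54D_k$ and $\|g_k\|,\|g_{k+1}\|\le3F_k$. Moreover,
$$\tfrac12(d_{k+1}^2-d_k^2)\ge(D_ka-p_k)^\top(wa-\phi_{k+1})\ge\tfrac7{16}wD_k.$$
By (10), $\varepsilon_{k+1}\le-\frac7{16}wD_k+O(wF_k)\le-wD_k/3$. Hence
$$B_k\triangleq(1-b)I+b\,\varepsilon_{k+1}\Gamma_{k+1}\le-\tfrac14b\gamma_0wD_kI.$$
Define $(\mathcal Ty)_k=B_k^{-1}(y_{k+1}-g_{k+1}+g_k)$. The map $\mathcal T$ is continuous, and
$$\|(\mathcal Ty)_k\|\le\frac{4(1+6F_k)}{b\gamma_0wD_k}\le\theta_k.$$

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. A fixed point of $\mathcal T$ satisfies (9), so it is the closed-loop trajectory from $\hat q_0=y_0-g_0$. Finally, $\|\hat q_0\|\le1+f(D)\le D$. ∎

## V. CONCLUSION

For a scalar reset matrix in two or more dimensions, and under the assumptions of Section II, the drift margin of the saturated least-square scheme has order $\sqrt{f(D)/D}$. Within this class, no admissible choice of gains gives a margin independent of the initial distance unless the excitation amplitude grows linearly, and linear growth suffices. The exponents in the error bound $k^{-1/2}+w^{1/3}$ are the same for every admissible tuning.

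We have not tracked the dependence of the constants on the tuning. For a non-scalar reset matrix and a prescribed excitation, the exact order of the margin remains open. It also remains open for targets of constant velocity when $\Gamma_0$ is scalar, $f$ is bounded and $\gamma_2<\gamma_1$, where Theorems 1 and 6 place it between $D^{-1/2}$ and $D^{-1/3}$.
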